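# Answer Counting under Constraints in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study answer counting for conjunctive queries (CQs) that integrity constraints make equivalent to an unknown query of small width. Our main result is, for every fixed $k$, a polynomial time algorithm that counts exactly whenever the CQ is equivalent to one of free-connex generalized hypertree width at most $k$, under any set of guarded TGDs and functional dependencies that hold in the database. The algorithm does not read the constraints and needs no bound on arities. It works although equivalence under such constraints is undecidable.

For recursively enumerable classes of CQs under guarded TGDs of bounded arity, it follows that fixed-parameter tractability and polynomial time coincide unless FPT = W[1]. This answers a question of Feier, Lutz and Przybyłko. For unions of $m$ CQs, the same holds with time $2^m\cdot\mathrm{poly}$. We also obtain an FPRAS for unions of CQs that are equivalent, under guarded TGDs, to unions of bounded treewidth. Under standard assumptions, the main result fails for frontier-guarded TGDs with unrestricted bodies, and for dependencies of bounded size without guards.

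**Keywords:** integrity constraints, counting answers, semantic query optimization, approximation schemes

## 1. Introduction

Integrity constraints can make a hard query easy. On the databases that satisfy the constraints, a conjunctive query (CQ) with a complicated structure may agree with one that is almost a tree. Semantic query optimization tries to find the simpler query and run it instead. The obstacle is the cost of the reasoning involved. For guarded tuple-generating dependencies (TGDs), query equivalence is ExpTime-hard even at bounded arity [CGK13]. When functional dependencies (FDs) are added, it is undecidable, already if all TGDs are inclusion dependencies [Mit83, CV85].

In this article, we are interested in counting answers. Without constraints and at bounded arity, Chen and Mengel showed that counting for a recursively enumerable class of CQs is either in polynomial time or W[1]-hard [CM15]. Feier, Lutz and Przybyłko classified the parameterized complexity of counting under guarded TGDs [FLP23]. Their algorithm first rewrites the query, so it establishes fixed-parameter tractability (FPT) only. They asked whether FPT and polynomial time still coincide for CQs. The argument of Chen and Mengel does not settle this. It computes the core of the query, and under constraints that step requires the reasoning that we cannot afford.

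We answer the question positively, and for a much larger class of constraints. Call a dependency *$k$-local* if its body has generalized hypertree width at most $k$ and it is either a frontier-guarded TGD or an equality-generating dependency. Guarded TGDs and FDs, and thus keys and foreign keys, are 1-local.

Our main result (Theorem 4.2) gives, for every fixed $k$, a polynomial time algorithm that receives only a CQ and a database. It returns the number of answers whenever the database satisfies some set of $k$-local dependencies under which the CQ is equivalent to one of free-connex width at most $k$. Equivalence is only required on finite databases. For exact counting, the tractability that semantic optimization promises can thus be had without performing the optimization.

The output of the algorithm is the same for any two equivalent CQs, even when their width is large and the output is not the true count. This lets us treat unions of $m$ CQs (UCQs) in time $2^m\cdot\mathrm{poly}$. Hard terms that cancel in the inclusion-exclusion formula also cancel in our computation, and we never have to identify them. For guarded TGDs of bounded arity, we prove a matching lower bound (Theorem 4.3).

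We then turn to approximate counting, for which [FLP23] gives a fixed-parameter approximation scheme. Suppose that a UCQ is equivalent under guarded TGDs to one of treewidth at most $k$. Given a database that satisfies the TGDs, we compute in polynomial time a UCQ of treewidth at most $k$ and a new database on which it has the same answers (Theorem 4.4). A fully polynomial randomized approximation scheme (FPRAS) follows. This result does not cover FDs. Finally, Section 9 shows that neither condition in the definition of locality can be dropped, unless P = NP ∩ coNP.

**Related Work.** Exact counting without constraints was studied in [DJ04, GS14, DM15, CM15, CM16, DRW19], and approximate counting in [ACJR21]. Lanzinger compares FPT and polynomial time at unbounded arity, also without constraints [Lan26]. Carmeli, Lutz and Przybyłko study counting under TGDs in linear time, with the query and constraints fixed [CLP26].

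For query *evaluation*, pebble games are known to avoid the computation of an equivalent query. This holds without constraints [DKV02, CD05], under guarded TGDs and, separately, under FDs [BGP16, BFGP20]; see also [BDF+20]. Section 5 extends this to their combination. The finite model used there is an instance of the free structures and universal gadgets of constraint satisfaction [BBKO21, DO24].

Section 6 recovers a decomposition of a relation from its small projections. Such problems go back to [DP92], and local independence tests are used to learn junction trees of probability distributions [NB04, CG07]. Our version combines multivalued dependencies [Fag77] with standard separator arguments [ACP87, RS95]. The lower bound uses the cloning and product techniques of [CM15, CM16, FLP23].

## 2. Preliminaries

**Databases and Assignments.** A *database* $D$ is a finite set of facts, and $\mathrm{adom}(D)$ is its set of constants. An *assignment* on a set of variables maps them to constants. Two assignments *agree* if they coincide wherever both are defined. For assignments $r_1,r_2$ on the same set, $r_1[A]r_2$ equals $r_1$ on $A$ and $r_2$ elsewhere. For a set $R$ of assignments, $R|_Y$ is the set of their restrictions to $Y$.

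**CQs and UCQs.** A *CQ* $p$ is a non-empty finite set of relational atoms without constants, together with a set $X\subseteq\mathrm{var}(p)$ of *answer variables*. We also view $p$ as a database. Its *answers* on $D$ are the restrictions to $X$ of the homomorphisms from $p$ to $D$. They form the set $p(D)$, of size $\#p(D)$.

A *UCQ* is a disjunction of CQs with the same answer variables. Its disjuncts may also contain equalities between answer variables, but every variable must occur in a relational atom. Identifying equated variables in a disjunct $p$ yields a CQ $\tilde p$ with the same number of answers. Width measures of $p$ refer to $\tilde p$.

**Decompositions.** A *tree decomposition* of a set of atoms is a tree with a *bag* $\chi(t)$ of variables at each node $t$. The variables of each atom lie in some bag, and the bags containing any given variable form a subtree. A *branch at* $t$ is a component of the tree minus $t$. Treewidth is defined as usual.

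The *cover number* of a decomposition is the least $k\ge1$ such that every bag is covered by the variables of at most $k$ atoms. Its minimum is the *generalized hypertree width* $\mathrm{ghw}$. A decomposition of a CQ is *free-connex* if the bags of some non-empty connected set of nodes, the *free nodes*, have union $X$. The least cover number of such a decomposition is the *free-connex width* $\mathrm{fcw}$.

**Dependencies.** A *TGD* has the form $\varphi\to\exists\bar z\,\psi$, and an *EGD* has the form $\varphi\to y=y'$ with $y,y'\in\mathrm{var}(\varphi)$. Here $\varphi$ and $\psi$ are conjunctions of relational atoms without constants. A TGD is *guarded* if one atom of its body $\varphi$ contains all variables of $\varphi$. It is *frontier-guarded* if one body atom contains all variables shared by $\varphi$ and $\psi$. TGDs with empty body count as both. A dependency is *$k$-local* if it is an EGD or a frontier-guarded TGD, and $\mathrm{ghw}(\varphi)\le k$.

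A *model* of a set $\Sigma$ of dependencies is a (finite) database that satisfies $\Sigma$. We write $q\subseteq_\Sigma q'$ and $q\equiv_\Sigma q'$ for containment and equivalence on all models. For CQs, $p\approx_\Sigma p'$ means that $p\equiv_\Sigma p'$ after some bijective renaming of the answer variables.

**The Chase.** Let $\Sigma$ be a finite set of guarded TGDs and $I$ a non-empty database. The *chase* $\mathrm{ch}(I)$ is the closure of $I$ under the Skolemized TGDs, where Skolem functions take all body variables as arguments. Skolem terms are called *nulls*. Every homomorphism from $I$ to a model extends to $\mathrm{ch}(I)$. Every homomorphism from $I$ to $\mathrm{ch}(J)$ extends to $\mathrm{ch}(I)$ by substitution, and this extension maps nulls to nulls. We use it tacitly in compositions. For $\alpha\in I$, let $\mathrm{type}(\alpha)$ be the restriction of $\mathrm{ch}(I)$ to the constants of $\alpha$. The following is standard [CGK13].

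**Lemma 2.1.** *The chase $\mathrm{ch}(I)$ can be partitioned into parts $\mathrm{ch}(I)_\alpha$, $\alpha\in I$, such that no null occurs in two parts and $\mathrm{ch}(I)_\alpha\subseteq\mathrm{ch}(\mathrm{type}(\alpha))$. In particular, $\mathrm{ch}(I)_\alpha$ mentions only nulls and constants of $\alpha$.*

*Proof.* Put $\alpha$ into its own part, and each derived fact into the part of the guard of its first derivation. For empty bodies, use a fixed part. By induction, all facts containing a null lie in the part where it was created. Each body fact of a derivation in part $\alpha$ therefore lies in that part or in $\mathrm{type}(\alpha)$. The inclusion follows by induction. ∎

**Theorem 2.2** ([BDF+20]; see [FLP23, Section 5]). *Given $\Sigma$ and $I$ as above and $n\geq 1$, one can construct a model $I^*\supseteq I$ on which every CQ with at most $n$ variables has the same answers over $\mathrm{adom}(I)$ as on $\mathrm{ch}(I)$. This takes time $f(\|\Sigma\|+n)\cdot\|I\|^{O(1)}$ with $f$ computable.*

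Thus, under guarded TGDs, $p\subseteq_\Sigma p'$ holds if and only if some homomorphism from $p'$ to $\mathrm{ch}(p)$ fixes $X$. Moreover, a disjunct that is contained in a UCQ is contained in one of its disjuncts. It is decidable whether a tuple over $\mathrm{adom}(I)$ is an answer to a CQ on $\mathrm{ch}(I)$ [CGK13].

## 3. Counting Without Constraints

We recall two results. The *contract* of a CQ is a graph on $X$. Two answer variables are adjacent if they share an atom, or if both have a neighbor in the same component of the Gaifman graph minus $X$. Throughout, W[1]-hardness refers to Turing fpt-reductions.

**Theorem 3.1** ([CM15]). *Consider a recursively enumerable class of CQs of bounded arity. If the cores of the CQs and the contracts of these cores have bounded treewidth, then answer counting is in polynomial time. Otherwise it is W[1]-hard.*

At bounded arity, this condition says that the cores have bounded free-connex width. We need only one direction. Suppose that a CQ and its contract have treewidth at most $k$. For each component of quantified variables, the adjacent answer variables form a clique in the contract, and so lie in one bag of its decomposition. Attach there a decomposition of the component, with the clique added to all bags. This shows $\mathrm{fcw}\le 2k+2$.

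An *FPRAS* returns the count up to relative error $\varepsilon$, with probability at least $3/4$, in time polynomial in the input size and $1/\varepsilon$.

**Theorem 3.2** ([ACJR21]). *For every fixed $k$, answer counting for UCQs of treewidth at most $k$ has an FPRAS.*

## 4. Problems Studied and Main Results

A *constraint-query specification* (CQS) is a pair $(\Sigma,q)$ of a finite set of dependencies and a UCQ. Each class $\mathbb Q$ of CQSs gives rise to the following problem, with parameter $\|\Sigma\|+\|q\|$.

> PROBLEM: AnswerCount($\mathbb Q$)
> INPUT: a CQS $(\Sigma,q)\in\mathbb Q$ and a model $D$ of $\Sigma$
> OUTPUT: $\#q(D)$

Let $q=p_1\vee\dots\vee p_m$. For non-empty $I\subseteq[m]$, let $p_I$ be the conjunction of the $p_i$ with $i\in I$, with quantified variables renamed apart and equated variables identified. Then

$$\#q(D)=\sum_{\emptyset\ne I\subseteq[m]}(-1)^{|I|+1}\,\#p_I(D).\tag{1}$$

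**Definition 4.1.** A $\approx_\Sigma$-class of CQs *survives* in $q$ if the signs of the terms of (1) that belong to it do not sum to zero. The *counting width* $\mathrm{cw}(\Sigma,q)$ is the least $k$ such that every surviving class contains some CQ, not necessarily a term of (1), of free-connex width at most $k$.

For a CQ $q$, this is the least free-connex width of a CQ that is equivalent to $q$ under $\Sigma$. As an example, let $\Sigma$ consist of the TGD $\mathsf{Colleague}(x,y)\to\exists d\,(\mathsf{Dept}(x,d)\wedge\mathsf{Dept}(y,d))$ and the FD saying that the first position of $\mathsf{Dept}$ is a key. The CQs

$$\exists d\,\Big(\bigwedge_{i<n}\mathsf{Colleague}(x_i,x_{i+1})\wedge\bigwedge_{i\le n}\mathsf{Dept}(x_i,d)\Big),\qquad n\ge2,$$

have unbounded free-connex width. Together, the two dependencies make all $\mathsf{Dept}$-atoms redundant, so the counting width is 1.

Our first main result is as follows.

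**Theorem 4.2.** *Fix $k\ge1$. There is an algorithm that takes a UCQ $q$ with $m$ disjuncts and a database $D$, and runs in time $2^m\cdot(\|q\|+\|D\|)^{O(k)}$. It outputs $\#q(D)$ whenever $D$ satisfies some set $\Sigma$ of $k$-local dependencies with $\mathrm{cw}(\Sigma,q)\le k$.*

For guarded TGDs of bounded arity, there is a matching lower bound.

**Theorem 4.3.** *Let $\mathbb Q$ be a recursively enumerable class of CQSs of bounded arity whose constraints are guarded TGDs.*

1. *If the counting widths in $\mathbb Q$ are bounded, then AnswerCount($\mathbb Q$) can be solved in time $2^m\cdot(\|q\|+\|D\|)^{O(1)}$, where $m$ is the number of disjuncts of $q$.*
2. *Otherwise, AnswerCount($\mathbb Q$) is W[1]-hard.*

*In particular, if all queries in $\mathbb Q$ are CQs and FPT ≠ W[1], then AnswerCount($\mathbb Q$) is in FPT if and only if it is in polynomial time.*

The factor $2^m$ cannot be replaced by a polynomial unless FP = #P. Indeed, a propositional DNF formula can be written as a quantifier-free UCQ with only unary atoms, and such a UCQ has counting width 1. For approximate counting, the factor disappears.

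**Theorem 4.4.** *Fix $k\ge1$. There is a polynomial time algorithm that takes a UCQ $q$ and a database $D$, and outputs a UCQ $q^\dagger$ of treewidth at most $k$ and a database $D^\dagger$, both over a new schema. We have $q^\dagger(D^\dagger)=q(D)$ whenever $D$ satisfies a finite set of guarded TGDs under which $q$ is equivalent to a UCQ of treewidth at most $k$. On these inputs, answer counting has an FPRAS.*

## 5. Strategies and Their Models

Fix $k\ge1$ and put $\ell=2k+2$. Let $p$ be a CQ with answer variables $X$, and let $D$ be a database.

**Definition 5.1.** A *strategy* for $p$ on $D$ is a family $\mathcal P=(P_F)$, indexed by the sets $F$ of at most $\ell$ atoms of $p$. Each $P_F$ is a non-empty set of homomorphisms from $F$ to $D$, and $P_F|_{\mathrm{var}(F')}=P_{F'}$ for all $F'\subseteq F$. The strategy *respects* an assignment $a$ if all its members agree with $a$. An assignment is *consistent* if some strategy respects it.

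We write $P_\alpha$ and $P_{\alpha\beta}$ for $P_{\{\alpha\}}$ and $P_{\{\alpha,\beta\}}$. The restrictions of a homomorphism from $p$ to $D$ form a strategy, and strategies are closed under union. The greatest strategy that respects $a$ can be computed by starting with all homomorphisms that agree with $a$ and deleting those that lack a restriction or an extension. Consistency can thus be tested in time $(\|p\|+\|D\|)^{O(k)}$.

We associate with a strategy $\mathcal P$ a finite database $M(\mathcal P)$, which is used only in proofs. Consider the pairs $(\alpha,f)$ with $\alpha\in p$ and $f\colon P_\alpha\to\mathrm{adom}(D)$. Put

$$(\alpha,f)\sim(\beta,f')\quad\text{if}\quad f(h|_\alpha)=f'(h|_\beta)\text{ for all }h\in P_{\alpha\beta}.$$

This relation is transitive because every member of $P_{\alpha\gamma}$ extends to $\{\alpha,\beta,\gamma\}$. A class $d$ of $\sim$ is *visible from* a set $F$ of atoms if it contains a pair $(\alpha,f)$ with $\alpha\in F$. It then has the *value* $d[h]=f(h|_\alpha)$ at $h\in P_F$, which does not depend on the pair chosen.

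The database $M(\mathcal P)$ contains the fact $R(d_1,\dots,d_r)$ if there is an atom $\alpha$, called a *source* of the fact, such that all $d_i$ are visible from $\alpha$ and

$$R(d_1[h],\dots,d_r[h])\in D\quad\text{for all }h\in P_\alpha.$$

For a variable $v$ of an atom $\alpha$, let $\hat v$ be the class of $(\alpha,h\mapsto h(v))$. It does not depend on $\alpha$, and $v\mapsto\hat v$ is a homomorphism from $p$ to $M(\mathcal P)$. Extending members of $\mathcal P$ by one atom gives two further properties.

* **(V1)** If the arguments of a fact $R(\bar d)\in M(\mathcal P)$ are visible from $F$ and $|F|<\ell$, then $R(\bar d[h])\in D$ for all $h\in P_F$.
* **(V2)** If $\mathcal P$ respects $a$ and $a(v)$ is defined, then every value of $\hat v$ is $a(v)$.

For (V1), add a source of the fact to $F$. For (V2), restrict to an atom from which $\hat v$ is visible and add an atom that contains $v$.

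**Lemma 5.2.** *Let $\varphi$ be a set of atoms with $\mathrm{ghw}(\varphi)\le k$ and $g$ a homomorphism from $\varphi$ to $M(\mathcal P)$. Let $h_0\in P_{F_0}$ with $|F_0|\le2$. Then there is a homomorphism $g'$ from $\varphi$ to $D$ such that every $g'(y)$ is a value of $g(y)$, and $g'(y)=g(y)[h_0]$ whenever $g(y)$ is visible from $F_0$.*

*Proof.* Take a decomposition of $\varphi$ with cover number at most $k$. For each node $t$, let $F_t$ consist of $F_0$ and one source for the image of each atom in a cover of $\chi(t)$. Then $g(y)$ is visible from $F_t$ for all $y\in\chi(t)$.

Since $|F_t\cup F_{t'}|\le\ell$, we can choose, from the root downwards, extensions $h_t\in P_{F_t}$ of $h_0$ such that the choices at adjacent nodes $t,t'$ have a common extension in $P_{F_t\cup F_{t'}}$. Put $g'(y)=g(y)[h_t]$ for $y\in\chi(t)$. This is well defined because the bags containing $y$ form a subtree. It is a homomorphism by (V1). ∎

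**Lemma 5.3.** *$M(\mathcal P)$ satisfies every $k$-local dependency that $D$ satisfies.*

*Proof.* Let $g$ map the body to $M(\mathcal P)$. For an EGD with head $y=y'$, choose atoms $\alpha$ and $\beta$ from which $g(y)$ and $g(y')$ are visible. For every $h_0\in P_{\alpha\beta}$, Lemma 5.2 and the EGD give $g(y)[h_0]=g(y')[h_0]$. Hence $g(y)=g(y')$.

For a TGD, let $\alpha$ be a source of the image of the frontier guard, or any atom if the body is empty. For every $h_0\in P_\alpha$, Lemma 5.2 gives a match of the body in $D$ that sends each frontier variable $y$ to $g(y)[h_0]$. Choose witnesses $f_z(h_0)$ in $D$ for the existential variables $z$. Mapping each $z$ to the class of $(\alpha,f_z)$ satisfies the head, with source $\alpha$. ∎

For the greatest strategy, if one exists, let

$$\mathrm{cl}(\alpha)=\{x\in X\mid\hat x\text{ is visible from }\alpha\}.$$

Thus $x\in\mathrm{cl}(\alpha)$ if and only if $h|_\alpha$ determines $h(x)$ for $h\in P_{\alpha\beta}$, where $\beta$ is any atom containing $x$. This can be tested in polynomial time, and $\mathrm{cl}(\alpha)\supseteq\mathrm{var}(\alpha)\cap X$. Let $\mathcal H(p,D)$ be the family of inclusion-maximal sets $\mathrm{cl}(\alpha)$.

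**Lemma 5.4.** *Let $D$ satisfy a set $\Sigma$ of $k$-local dependencies.*

1. *Suppose that $p\subseteq_\Sigma q'$, where all disjuncts of the UCQ $q'$ have $\mathrm{ghw}\le k$. Then every consistent assignment on a subset of $X$ extends to an answer in $q'(D)$.*
2. *If $p\equiv_\Sigma p'$, then $p$ and $p'$ have the same consistent assignments on subsets of $X$. If they have strategies, then $\mathcal H(p,D)=\mathcal H(p',D)$.*

*Proof.* For every strategy $\mathcal P$ for $p$, the database $M(\mathcal P)$ is a model of $\Sigma$, and $x\mapsto\hat x$ is an answer to $p$ on it. In Point 1, it is therefore an answer to a disjunct of $q'$. The claim follows from Lemma 5.2 and (V2).

In Point 2, we get a homomorphism $g$ from $p'$ to $M(\mathcal P)$ with $g(x)=\hat x$ for $x\in X$. Choose a source $\rho(\beta)$ of $g(\beta)$ for every $\beta\in p'$. The sets

$$P'_G=\{\,(y\mapsto g(y)[h])_{y\in\mathrm{var}(G)}\mid h\in P_{\rho(G)}\,\}$$

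form a strategy for $p'$. By (V2), it respects every assignment on a subset of $X$ that $\mathcal P$ respects. The first claim follows by symmetry.

Now let $\mathcal P$ be greatest. Let $\beta\in p'$ and $x\in\mathrm{cl}(\beta)$, and let $\gamma\in p'$ contain $x$. In $P'_{\beta\gamma}$, the restriction to $\beta$ determines the value of $x$. So $h|_{\rho(\beta)}$ determines $\hat x[h]$ for $h\in P_{\rho(\beta)\rho(\gamma)}$, which means that $\hat x$ is visible from $\rho(\beta)$. Hence $\mathrm{cl}(\beta)\subseteq\mathrm{cl}(\rho(\beta))$. By symmetry, the maximal sets coincide. ∎

## 6. Counting from Small Projections

We next show how to count a relation that has an unknown decomposition, given only its projections to small sets. We start with a lemma that is used again in Section 8. Its proof is the argument behind the lattice version of the Stone–Weierstrass theorem.

Let $\mathcal C$ be a collection of objects $c$, each of which associates a set $c(y)$ with every $y$ in a finite set $Y$. An assignment is such an object, with singleton sets. A pair $(x,y)$ is *separable in* $\mathcal C$ if for all $c_1,c_2\in\mathcal C$ there is a $c\in\mathcal C$ with

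$$c(x)\subseteq c_1(x),\qquad c(y)\subseteq c_2(y),\qquad c(z)\subseteq c_1(z)\cup c_2(z)\ \text{ for all }z\in Y.$$

**Lemma 6.1.** *Let $A\subseteq Y$, and let all pairs in $A\times(Y\setminus A)$ be separable in $\mathcal C$. Then for all $c_1,c_2\in\mathcal C$, some $c\in\mathcal C$ is pointwise contained in $c_1$ on $A$ and in $c_2$ on $Y\setminus A$.*

*Proof.* First fix $x\in A$. Start with $c=c_1$. For each $y\notin A$ in turn, replace $c$ by the result of applying the separability of $(x,y)$ to $c$ and $c_2$. The final object is contained in $c_1$ at $x$, in $c_2$ outside $A$, and in $c_1\cup c_2$ everywhere. Call it $s_x(c_1,c_2)$.

Now start with $c=c_2$, and for each $x\in A$ in turn replace $c$ by $s_x(c_1,c)$. Containment in $c_2$ outside $A$ is preserved, and so is containment in $c_1$ at the variables already treated. ∎

Let $\mathcal H$ be a family of sets with union $X$. A *$j$-set* is a union of at most $j$ members of $\mathcal H$. A non-empty set $R$ of assignments on $X$ is *$k$-decomposable over* $\mathcal H$ if there is a tree with bags $\chi(t)\subseteq X$, in which the bags containing any given variable form a non-empty subtree, such that:

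* **(D1)** an assignment $r$ on $X$ is in $R$ whenever $r|_{\chi(t)}\in R|_{\chi(t)}$ for all $t$;
* **(D2)** every bag is contained in a $k$-set;
* **(D3)** every $H\in\mathcal H$ has a node $t$, its *home*, such that members of $R$ that agree on $\chi(t)$ also agree on $H$.

**Theorem 6.2.** *Fix $k$. There is an algorithm that takes $X$, $\mathcal H$, and a table $R_Y$ of assignments on $Y$ for every $(4k+1)$-set $Y$, where $R_Y|_{Y'}\subseteq R_{Y'}$ for $Y'\subseteq Y$. It runs in time polynomial in the input size and $|\mathcal H|^k$, and its output does not change when $X$ is renamed. If $R_Y=R|_Y$ for all $Y$, with $R$ being $k$-decomposable over $\mathcal H$, then the output is $|R|$.*

*Proof.* **The algorithm.** Let $S$ be a $(3k+1)$-set. Two distinct variables $x,y\notin S$ are *linked over* $S$ if there are a $k$-set $Y$ containing both and an assignment $s$ on $S$ such that $(x,y)$ is not separable in $\{r\in R_{S\cup Y}\mid r|_S=s\}$. The *$S$-blocks* are the components of the resulting graph on $X\setminus S$.

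A *state* is a pair $(S,C)$ of a $2k$-set $S$ and an $S$-block $C$. A *splitter* of it is a $(3k+1)$-set $Z\supseteq S$ such that

* $Z\cap C\neq\emptyset$ and $C\setminus Z$ is a union of $Z$-blocks, and
* for each of these blocks $C'$, there is a state $(S',C')$ with $S'\subseteq Z$.

For $s\in R_S$, define by recursion on $|C|$

$$N(S,C,s)=\max_Z\ \sum_c\ \max_z\ \prod_{C'}\ \max_{S'}\ N(S',C',z|_{S'}).\tag{2}$$

Here $Z$ ranges over splitters, $c$ over $R_Z|_{Z\cap C}$, and $z$ over the members of $R_Z$ that extend both $s$ and $c$. The sets $C'$ and $S'$ are as in the definition of splitters, and $\max\emptyset=0$. The output is the product of $N(\emptyset,C,\emptyset)$ over all $\emptyset$-blocks $C$, or 0 if $R_\emptyset$ is empty.

Blocks can be computed by inspecting the tables. If the tables mention $n$ constants, then $N(S,C,s)\le n^{|C|}$ by induction. So (2) can be evaluated within the stated time. No arbitrary choice is made, which gives invariance under renaming. From now on, assume that the tables come from a $k$-decomposable $R$, and fix a tree as in the definition.

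**Blocks are independent.** Call $A\subseteq X\setminus S$ *$S$-closed* if $r_1[A]r_2\in R$ for all $r_1,r_2\in R$ that agree on $S$. We claim that for every $(3k+1)$-set $S$, the $S$-closed sets are exactly the unions of $S$-blocks.

If $A$ is $S$-closed, then restricting $r_1[A]r_2$ shows that no link leaves $A$. Conversely, suppose that no link leaves $A$, and let $r_1,r_2\in R$ agree on $S$. By Lemma 6.1, the restriction of $r_1[A]r_2$ to $S\cup Y$ is in $R_{S\cup Y}$ for every $k$-set $Y$. By (D1) and (D2), $r_1[A]r_2\in R$.

**Splitters exist.** Let $(S,C)$ be a state. Take at most $2k$ members of $\mathcal H$ with union $S$, and add one that meets $C$. Call this family $\mathcal G$. There is a node $t$ such that every branch at $t$ contains the homes of at most $\lfloor|\mathcal G|/2\rfloor\le k$ members of $\mathcal G$. Choose a $k$-set $Y\supseteq\chi(t)$ and put $Z=Y\cup\bigcup\mathcal G$.

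Since $C$ is $S$-closed, $C\setminus Z$ is $Z$-closed and thus a union of $Z$-blocks. Let $C'$ be one of them. For a branch $K$ at $t$, let $X_K$ be the set of variables that occur in bags of $K$ but not in $\chi(t)$. These sets partition $X\setminus\chi(t)$, and they are $\chi(t)$-closed by (D1). So each $X_K\setminus Z$ is $Z$-closed, and $C'\subseteq X_K$ for some $K$. Let $S'$ be the union of $Y$ and the members of $\mathcal G$ with home in $K$. This is a $2k$-set contained in $Z$.

Let $r_1,r_2\in R$ agree on $S'$. Then $r_3=r_1[X_K]r_2$ is in $R$. It agrees with $r_2$ on $S'$ and on all bags outside $K$. By (D3), it also agrees with $r_2$ on the members of $\mathcal G$ with home outside $K$, and thus on all of $Z$. Hence

$$r_1[C']r_2=r_3[C']r_2\in R.$$

So $C'$ is $S'$-closed. Every $S'$-closed subset of $C'$ is $Z$-closed, and therefore $C'$ is a single $S'$-block. Thus $Z$ is a splitter.

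**The recurrence is correct.** Let $L(S,C,s)=\{r|_C\mid r\in R,\ r|_S=s\}$. We show by induction that $N(S,C,s)=|L(S,C,s)|$. Fix any splitter $Z$ and partition $L(S,C,s)$ according to the restriction $c$ to $Z\cap C$. The class of $c$ is non-empty exactly if some $z\in R_Z$ extends $s$ and $c$. Fix any such $z$.

Since $C$ is $S$-closed, the class of $c$ equals $\{r|_C\mid r\in R,\ r|_Z=z\}$. Since the blocks $C'$ are $Z$-closed, this is the product of $\{c\}$ and the sets $\{r|_{C'}\mid r\in R,\ r|_Z=z\}$. Since $C'$ is $S'$-closed and disjoint from $Z$, the latter set equals $L(S',C',z|_{S'})$. All choices in (2) thus give the correct value. Finally, $R$ is the product of its projections to the $\emptyset$-blocks. ∎

## 7. Proofs of Theorems 4.2 and 4.3

### 7.1. Upper Bounds

For a CQ $p$ and a database $D$, define $\mathrm{count}_k(p,D)$ as follows. If there is no strategy, it is 0. Otherwise, it is the output of the algorithm of Theorem 6.2 for $\mathcal H=\mathcal H(p,D)$, where $R_Y$ is the set of consistent assignments on $Y$.

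Each consistent assignment on $\mathrm{cl}(\alpha)$ has the form $x\mapsto\hat x[h]$, with $h$ in the set $P_\alpha$ of the greatest strategy. There are thus at most $|D|^{4k+1}$ candidates for each table, and we can test them all. So $\mathrm{count}_k$ is computable in time $(\|p\|+\|D\|)^{O(k)}$.

**Lemma 7.1.**

1. *If $D$ satisfies a set $\Sigma$ of $k$-local dependencies and $p\approx_\Sigma p'$, then $\mathrm{count}_k(p,D)=\mathrm{count}_k(p',D)$.*
2. *If $\mathrm{fcw}(p)\le k$, then $\mathrm{count}_k(p,D)=\#p(D)$.*

*Proof.* Point 1 follows from Lemma 5.4(2) and the invariance under renaming in Theorem 6.2.

For Point 2, let $R=p(D)$. By Lemma 5.4(1) with $q'=p$, a strategy exists only if $R\neq\emptyset$, and then $R_Y=R|_Y$ for all $Y$. Take a free-connex decomposition with cover number at most $k$. We show that its free nodes witness the $k$-decomposability of $R$ over $\mathcal H(p,D)$. Condition (D2) holds because $\mathrm{var}(\alpha)\cap X\subseteq\mathrm{cl}(\alpha)$.

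Every non-free node lies in a branch without free nodes at some free node $t$. Each variable of this branch that occurs outside it lies in $\chi(t)$, and this includes all its answer variables. For (D1), choose for every free node $t$ a homomorphism from $p$ to $D$ that agrees with $r$ on $\chi(t)$. Use it on all such branches at $t$. This extends $r$ to a homomorphism.

For (D3), let $t$ be the free node nearest to a bag that contains $\mathrm{var}(\alpha)$. Let $g_1,g_2$ be homomorphisms from $p$ to $D$ that agree on $\chi(t)$. If that bag is free, put $g=g_2$. Otherwise, let $g$ equal $g_1$ on the branch at $t$ containing the bag, and $g_2$ elsewhere. Then $g$ is a homomorphism that agrees with $g_1$ on $\alpha$ and with $g_2$ on $X$. The restrictions of $g$ and $g_1$ belong to the greatest strategy, so they agree on $\mathrm{cl}(\alpha)$. Hence so do $g_1$ and $g_2$. ∎

*Proof of Theorem 4.2.* Output

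$$\sum_{\emptyset\ne I\subseteq[m]}(-1)^{|I|+1}\,\mathrm{count}_k(p_I,D).$$

Both $\#p(D)$ and $\mathrm{count}_k(p,D)$ are constant on each $\approx_\Sigma$-class. A class that does not survive therefore contributes zero to this sum and to (1). A surviving class contains a CQ of free-connex width at most $k$, so the two constants are equal. ∎

This also proves Point 1 of Theorem 4.3.

### 7.2. Lower Bounds: From UCQs to CQs

For the rest of this section, $\Sigma$ is a finite set of guarded TGDs. Its models are closed under direct products and include the one-element database $D^\top$ that contains all facts. Every CQ $p$ satisfies $\#p(D^\top)=1$ and $\#p(D\times D')=\#p(D)\cdot\#p(D')$.

Let $D$ be a model and let $N_1,\dots,N_n$ be disjoint sets of constants. For $\bar j\in[n+1]^n$, obtain $D^{\bar j}$ by replacing each constant in $N_i$ by $j_i$ copies and including all facts that project to facts of $D$. This is again a model. If $p$ has $n$ answer variables, then $\#p(D^{\bar j})$ is a polynomial in $\bar j$ of degree at most $n$. The coefficient of $j_1\cdots j_n$ is the number of *rainbow* answers on $D$, which map exactly one answer variable into each $N_i$. Interpolation recovers this number from the values $\#p(D^{\bar j})$.

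**Lemma 7.2.** *If $\#p(D)=\#p'(D)$ for all models $D$, then $p\approx_\Sigma p'$.*

*Proof.* Doubling the constant of $D^\top$ shows that the sets $X$ and $X'$ of answer variables have the same size. Apply Theorem 2.2 to $I=p$ with $n\ge|\mathrm{var}(p')|$, and use the singletons $\{x\}$, $x\in X$, as the sets $N_i$. The CQ $p$ has a rainbow answer on $I^*$. By interpolation, so does $p'$. Thus some homomorphism $h$ from $p'$ to $\mathrm{ch}(p)$ maps $X'$ bijectively to $X$.

By symmetry, there is such a homomorphism $h'$ in the other direction. Some power $(hh')^i$ with $i\geq 1$ fixes $X$. Then $h$ and $h'(hh')^{i-1}$ induce mutually inverse bijections, as required. ∎

**Lemma 7.3.** *Let $p$ be a term of (1) whose class survives in $q$. For models $D$, the number $\#p(D)$ can be computed in fpt time, with parameter $\|\Sigma\|+\|q\|$, using an oracle for $\#q$ on models.*

*Proof.* Since $\approx_\Sigma$ is decidable, we can rewrite (1) on models as $\#q=\sum_{j=1}^nc_j\,\#q_j$. Here the $q_j$ represent the surviving classes, $q_1=p$, and all $c_j$ are non-zero.

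By Lemma 7.2, the functions $\#q_j$ on models are distinct. By Dedekind's argument, they are linearly independent. Indeed, take a shortest non-trivial relation $\sum a_j\#q_j=0$. Because of $D^\top$, it has at least two terms $j_1,j_2$. Choose a model $E$ on which these differ. Then $\sum a_j(\#q_j(E)-\#q_{j_1}(E))\,\#q_j=0$ is a shorter non-trivial relation, a contradiction.

By enumeration, we thus find models $E_1,\dots,E_n$ such that the matrix $(\#q_j(E_i))$ is invertible. It remains to solve the equations $\#q(D\times E_i)=\sum_jc_j\,\#q_j(E_i)\,\#q_j(D)$. ∎

### 7.3. Lower Bounds: Removing Constraints

A *fold* of a CQ $p$ *onto* a set $W$, where $X\subseteq W\subseteq\mathrm{var}(p)$, is a homomorphism from $p$ to $\mathrm{ch}(p)$ that fixes $W$ pointwise and maps every other variable into $W$ or to a null.

**Lemma 7.4.** *Every homomorphism from $p$ to $\mathrm{ch}(p)$ that fixes $X$ has a positive power that is a fold.*

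*Proof.* The homomorphism induces a map on $\mathrm{var}(p)\cup\{\bot\}$, where $\bot$ stands for all nulls. Since nulls go to nulls, this respects composition. Every map on a finite set has an idempotent power. ∎

**Lemma 7.5.** *From $\Sigma$ and $p$ one can compute a self-join free CQ $p^s$, whose relation symbols have arity at most the maximum in $p$, such that:*

1. *$p$ is equivalent under $\Sigma$ to a CQ of free-connex width at most $\mathrm{fcw}(p^s)$;*
2. *for arbitrary databases $J$, the number $\#p^s(J)$ can be computed in fpt time, with parameter $\|\Sigma\|+\|p\|$, using an oracle for $\#p$ on models.*

*Proof.* **Construction.** Choose a fold $e$ onto a set $W$ of minimum size. We can compute $W$ and the map induced by $e$ on $\mathrm{var}(p)\cup\{\bot\}$. To do so, mark the existential variables in all heads with a new unary relation, and test each candidate map by CQ answering on the chase.

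Let $\mathcal E$ be the family of maximal sets of the form $\mathrm{var}(\alpha)\cap W$ with $\alpha\in p$. The CQ $p^s$ has answer variables $X$, and for each $f\in\mathcal E$ one atom on the variables $f$ with a new symbol $R_f$. By Lemma 2.1, we can choose for every $\alpha\in p$ a set $f_\alpha\in\mathcal E$ with

$$\mathrm{var}(\alpha)\cap W\ \subseteq\ e(\mathrm{var}(\alpha))\cap W\ \subseteq\ f_\alpha.$$

Let $J$ be given, with all its relations non-empty, since otherwise $\#p^s(J)=0$. We view $R_f$-facts as assignments on $f$. The database $D_J$ contains one copy of $\mathrm{type}(\alpha)$ for each $\alpha\in p$ and each $R_{f_\alpha}$-fact $t$ of $J$. In this copy, each $w\in W$ is renamed to $(w,t(w))$, and all other variables become fresh constants. Undoing the renaming gives a homomorphism $\pi$ from $D_J$ to $\mathrm{ch}(p)$.

Every homomorphism $g$ from $p^s$ to $J$ yields one from $p$ to $\mathrm{ch}(D_J)$ that sends each $w\in W$ to $(w,g(w))$. To see this, use Lemma 2.1 to map each part $\mathrm{ch}(p)_\alpha$ into the chase of the copy for $\alpha$ and $g|_{f_\alpha}$. These maps agree on $W$, and the parts share no nulls. They therefore combine on the image of $e$.

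**Point 1.** Let $p^\circ$ be $D_J$ for $J=p^s$, with $(w,w)$ renamed to $w$. By $\pi$ and the previous paragraph, $p^\circ\equiv_\Sigma p$. Every $f\in\mathcal E$ is covered by an atom of $p^\circ$, and the copy of $\alpha$ covers the whole copy of $\mathrm{type}(\alpha)$. Attach each copy as a leaf bag to an optimal free-connex decomposition of $p^s$, at a bag containing $f_\alpha$. This shows $\mathrm{fcw}(p^\circ)\le\mathrm{fcw}(p^s)$.

**Point 2.** This is trivial if $W=\emptyset$, so assume otherwise. We claim that $a\in p^s(J)$ if and only if $x\mapsto(x,a(x))$ is an answer to $p$ on $\mathrm{ch}(D_J)$. One direction has been shown.

For the other, let $h$ witness the answer. By Lemma 7.4, some $(e\pi h)^i$ is a fold. It is onto a subset of $W$, and thus onto $W$ by minimality. So $h'=h(e\pi h)^{i-1}$ agrees with $h$ on $X$, and $e\pi h'$ fixes $W$. In particular, $h'$ maps no variable of $W$ to a null.

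For $f\in\mathcal E$, Lemma 2.1 shows that $h'(f)$ lies in a single copy, say the one for $\alpha$ and $t_f$. Then

$$f=e\pi h'(f)\subseteq e(\mathrm{var}(\alpha))\cap W\subseteq f_\alpha.$$

By maximality, $f=f_\alpha$, so $t_f$ is an $R_f$-fact. If $w\in f\cap f'$ with $f\neq f'$, then $h'(w)$ lies in two different copies. It thus has the form $(w',c)$ with $w'\in W$, and $w'=e\pi h'(w)=w$. Hence $t_f(w)=c=t_{f'}(w)$. Likewise, $t_f(x)=a(x)$ for $x\in f\cap X$. The $t_f$ therefore combine to a homomorphism from $p^s$ to $J$ that extends $a$. This proves the claim.

Now construct the model $D_J^*$ of Theorem 2.2. For $x\in X$, let $N_x$ be the set of constants of the form $(x,c)$. By interpolation, the oracle gives the number of rainbow answers on $D_J^*$, which is also their number on $\mathrm{ch}(D_J)$.

Let $\Gamma$ be the group of permutations of $X$ that extend to homomorphisms from $p$ to $\mathrm{ch}(p)$. It is computable. Every rainbow answer $b$ satisfies $\pi b\in\Gamma$, and composing with members of $\Gamma$ shows that each permutation arises equally often. By the claim, the identity arises $\#p^s(J)$ times. We thus divide by $|\Gamma|$. ∎

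*Proof of Point 2 of Theorem 4.3.* Consider the CQs $p^s$ obtained from the surviving terms $p$ of the CQSs in $\mathbb Q$. They form a recursively enumerable class of bounded arity, and they are cores because they are self-join free. By Lemma 7.5(1), their free-connex widths are unbounded. Answer counting for this class is therefore W[1]-hard by Theorem 3.1. Given $p^s$ and $J$, we find a CQS from which $p^s$ arises by enumerating $\mathbb Q$. We then compute $\#p^s(J)$ by Lemmas 7.5(2) and 7.3. ∎

## 8. Approximation and FPRASes

We now prove Theorem 4.4. Without free-connexity, the answers need not be determined by their small projections, so quantified variables must serve as separators. Their projections may be hard to compute, and we do not know which of them are redundant. We use a game that certifies independence. Its certificates are always sound, and they exist for the separators of the hidden decomposition.

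We apply Section 5 with $k+1$ in place of $k$, so $\ell=2k+4$. Let $p$ be a CQ with variables $V$ that has a strategy on $D$, and let $\mathcal P$ be the greatest one. For a strategy $\mathcal Q$, write $\mathcal Q(y)$ for the set of values that its members give to $y$.

### 8.1. A Game for Independence

Let $S\subseteq V$, let $s\colon S\to\mathrm{adom}(D)$, and let $Y_1,Y_2\subseteq Y\subseteq V$. A *record* is a tuple $(\beta,u,i,\alpha,t)$ with $\alpha,\beta\in p$, $i\in\{1,2\}$, $t\in P_\alpha$, and $u$ a homomorphism from $\beta$ to $D$, such that

* $u$ and $t$ agree with $s$;
* every $y\in Y\cap\mathrm{var}(\beta)$ occurs in $\alpha$ and satisfies $u(y)=t(y)$;
* if $\beta$ contains a variable from $Y_j$, then $i=j$.

Informally, the output $u$ for $\beta$ is produced after reading the value $t$ of $\alpha$ from the $i$th of two inputs.

A *position* is a set of at most $\ell$ records with distinct atoms $\beta$, in which all outputs $u$ agree, and inputs $t$ agree whenever they have the same $i$. A family of positions is *winning* if it contains $\emptyset$, is closed under subsets, and has the following property.

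> Let $\Pi$ be in the family, with $|\Pi|<\ell$, and let $\beta$ be an atom without a record in $\Pi$. Then there are $i$ and $\alpha$ such that, for every $t\in P_\alpha$ that agrees with $s$ and with the $i$th inputs of $\Pi$, some $\Pi\cup\{(\beta,u,i,\alpha,t)\}$ is in the family.

We write $S\vdash(Y;Y_1,Y_2)$ if there is a winning family for every $s$. For $|S|\le k+1$, this can be decided in polynomial time by repeatedly deleting positions that violate a condition. The relation is symmetric in $Y_1$ and $Y_2$, and it is preserved when $Y$, $Y_1$ and $Y_2$ are made smaller.

**Lemma 8.1.** *Let $S\vdash(Y;Y_1,Y_2)$, and let $\mathcal Q^1,\mathcal Q^2$ be strategies that respect an assignment $s$ on $S$. Then some strategy $\mathcal Q$ respects $s$ and satisfies $\mathcal Q(y)\subseteq\mathcal Q^1(y)\cup\mathcal Q^2(y)$ for $y\in Y$, and $\mathcal Q(y)\subseteq\mathcal Q^j(y)$ for $y\in Y_j$.*

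*Proof.* Take a winning family for $s$. Keep a position if, for both $i$, the union of its $i$th inputs belongs to $Q^i_F$, where $F$ is the set of atoms $\alpha$ of these inputs. Kept positions are closed under subsets. A kept position with fewer than $\ell$ records can be extended by any new atom $\beta$: take $i$ and $\alpha$ from the winning condition, and obtain $t$ by extending within $\mathcal Q^i$.

Let $Q_G$ consist of the unions of the outputs of the kept positions whose atoms $\beta$ form $G$. This is a strategy, and the inclusions follow from the definition of records. ∎

**Lemma 8.2.** *Let $D$ satisfy a finite set $\Sigma$ of guarded TGDs, and let $e$ be a fold of $p$ onto $W=W_1\cup W_2$. Suppose that every set $\mathrm{var}(\alpha)\cap W$ is contained in $W_1$ or in $W_2$. Then $S\vdash(Y;Y_1,Y_2)$ whenever*

$$W_1\cap W_2\subseteq S\subseteq W,\qquad Y\subseteq W,\qquad Y_1\cap W_2=Y_2\cap W_1=\emptyset.$$

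*Proof.* By Lemma 5.3, $v\mapsto\hat v$ extends to a homomorphism from $\mathrm{ch}(p)$ to $M(\mathcal P)$. By (V1), every $t\in P_\alpha$ is thus a homomorphism from $\mathrm{type}(\alpha)$ to $D$. Since $D$ is a model, Lemma 2.1 gives a homomorphism $\theta_{\alpha,t}$ from $\mathrm{ch}(p)_\alpha$ to $D$ that extends $t$. Fix these homomorphisms. Also fix $i_\alpha$ with $\mathrm{var}(\alpha)\cap W\subseteq W_{i_\alpha}$.

When an atom $\beta$ is requested, choose the $\alpha$ with $e(\beta)\in\mathrm{ch}(p)_\alpha$ and put $i=i_\alpha$. Given $t$, output the restriction $u$ of $\theta_{\alpha,t}\circ e$ to $\beta$. Every $w\in W\cap\mathrm{var}(\beta)$ is fixed by $e$, so it occurs in $\alpha$ and $u(w)=t(w)$. If $w\in Y_j$, then necessarily $i_\alpha=j$. So this defines a record.

It remains to show that two such outputs agree when the inputs satisfy the conditions of the game. Let their records use $\alpha,t$ and $\alpha',t'$, and let $v$ be a common variable of the outputs.

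* If $e(v)$ is a null, then $\alpha=\alpha'$. Hence $t=t'$, and the outputs agree on $v$.
* If $e(v)=w\in W$, then the outputs give $v$ the values $t(w)$ and $t'(w)$. If $i_\alpha=i_{\alpha'}$, these are equal. Otherwise $w\in W_1\cap W_2\subseteq S$, and both equal $s(w)$.

The positions formed from such records are therefore a winning family. ∎

### 8.2. Plans

Let $S$ and $S'$ range over subsets of $V$ of size at most $k+1$. The *$S$-cells* are the components of the graph on $X\setminus S$ that joins distinct $x$ and $y$ unless $S\vdash(X\setminus S;\{x\},\{y\})$. For $A\subseteq X\setminus S$, the pair $(S',A)$ *fits* $S$ if

$$S\cap S'\ \vdash\ \big(A\cup(S\setminus S');\ A,\ S\setminus S'\big).$$

A *plan* is a rooted tree whose nodes $n$ carry labels $(S_n,A_n)$ with $|S_n|\le k+1$ and $A_n\subseteq X$. For every node $n$, the sets $A_{n'}$ of its children $n'$ are non-empty, partition $A_n\setminus S_n$, and are contained in pairwise different $S_n$-cells. Moreover, each $(S_{n'},A_{n'})$ fits $S_n$. To *prune* a plan to $A$, intersect all sets $A_n$ with $A$ and delete the non-root nodes whose sets become empty. The result is again a plan.

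A plan whose root set is $X$ defines a CQ $p^\dagger$ and a database $D^\dagger$. Each node $n$ has its own copy of the variables $S_n$, and the copies of a variable at adjacent nodes are identified. The node contributes one atom on its copy of $S_n$. In $D^\dagger$, the relation of this atom consists of the consistent assignments on $S_n$. Each $x\in X$ lies in $A_n\cap S_n$ for exactly one $n$, and the copy at this node becomes the answer variable $x$. The treewidth of $p^\dagger$ is at most $k$.

**Lemma 8.3.** *We have $p(D)\subseteq p^\dagger(D^\dagger)$, and every answer in $p^\dagger(D^\dagger)$ is consistent for $p$.*

*Proof.* The inclusion holds because restrictions of homomorphisms are consistent. Now let a homomorphism from $p^\dagger$ to $D^\dagger$ give the answer $a$ and the assignments $s_n$ on $S_n$. We show from the leaves upwards that $s_n\cup a|_{A_n}$ is consistent.

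Let $n'$ be a child of $n$. By induction, some strategy respects $s_{n'}\cup a|_{A_{n'}}$. Another respects $s_n$. Since $s_n$ and $s_{n'}$ agree and $(S_{n'},A_{n'})$ fits $S_n$, Lemma 8.1 gives a strategy that respects $s_n\cup a|_{A_{n'}}$.

Let $\mathcal C$ be the collection of strategies that respect $s_n$. It is non-empty. By Lemma 8.1, variables in different $S_n$-cells are separable in $\mathcal C$, with $Y=X\setminus S_n$. Applying Lemma 6.1 to one cell at a time combines the strategies for the children into one that respects $s_n\cup a|_{A_n}$. ∎

To search for a plan, we maintain for every $S$ a plan $\tau_S$ with root label $(S,U_S)$. Initially, it has one node and $U_S=S\cap X$. We repeat the following step as long as possible.

> Find $S$, $S'$ and an $S$-cell $A$ such that $A\cap U_S=\emptyset$, $A\subseteq U_{S'}$, and $(S',A)$ fits $S$. Attach a copy of $\tau_{S'}$, pruned to $A$, below the root of $\tau_S$, and add $A$ to $U_S$.

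The search *succeeds* if some $U_S$ finally equals $X$. There are at most $|X|\cdot(|V|+1)^{k+1}$ steps, and each increases the maximum depth by at most one. The nodes on any level below the root carry disjoint non-empty subsets of $X$. All plans thus have polynomial size, and the search takes polynomial time.

**Lemma 8.4.** *Let $D$ satisfy a finite set $\Sigma$ of guarded TGDs, and let $p\equiv_\Sigma p'$ with $p'$ of treewidth at most $k$. Then the search succeeds.*

*Proof.* Take homomorphisms $h$ from $p$ to $\mathrm{ch}(p')$ and $h'$ from $p'$ to $\mathrm{ch}(p)$ that fix $X$. By Lemma 7.4, a power of $h'h$ is a fold onto some set $W$. Then $h$ maps $W$ injectively to variables of $p'$. By Lemma 2.1, it maps each set $\mathrm{var}(\alpha)\cap W$ into one atom of $p'$. Pulling back a decomposition of $p'$ gives a tree decomposition on $W$ with bags $\chi(t)$ of size at most $k+1$, in which each set $\mathrm{var}(\alpha)\cap W$ lies in a bag.

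Root this tree, and let $X_t$ be the set of answer variables in the bags at or below $t$. We show from the leaves upwards that $X_t\subseteq U_{\chi(t)}$ at termination.

Let $x\in X_{t'}\setminus\chi(t)$ for a child $t'$ of $t$, and let $A$ be the $\chi(t)$-cell of $x$. Let $W_1$ be the union of the bags at or below $t'$, and $W_2$ the union of the other bags. Then $W_1\cap W_2=\chi(t)\cap\chi(t')$. Lemma 8.2 with $S=\chi(t)$ shows that $A\subseteq X_{t'}\setminus\chi(t)$. By induction, $A\subseteq U_{\chi(t')}$. Lemma 8.2 with $S=\chi(t)\cap\chi(t')$ shows that $(\chi(t'),A)$ fits $\chi(t)$. Since no step applies and cells are added whole, $A\subseteq U_{\chi(t)}$. At the root, we obtain $U_{\chi(t)}=X$. ∎

*Proof of Theorem 4.4.* Run the search on $\tilde p$ for every disjunct $p$ of $q$. Discard the disjunct if $\tilde p$ has no strategy or the search fails. Otherwise, take the CQ defined by the plan, and restore identified answer variables by pendant atoms over a binary identity relation. Let $q^\dagger$ be the union of these CQs and $D^\dagger$ the union of their databases, over disjoint schemas. If nothing remains, output a query and database without answers.

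Suppose that $D$ satisfies $\Sigma$ and $q\equiv_\Sigma q'$, as in the theorem. Every disjunct of $q$ is contained in $q'$, whose disjuncts have $\mathrm{ghw}\le k+1$. By Lemmas 8.3 and 5.4(1), $q^\dagger(D^\dagger)\subseteq q'(D)=q(D)$. Here an assignment for $\tilde p$ is read as one on the original answer variables, which does not affect the proof of Lemma 5.4(1).

Conversely, every answer in $q(D)$ is an answer to a disjunct $p$ that is maximal under $\subseteq_\Sigma$. This disjunct is contained in a disjunct $p'$ of $q'$, which is in turn contained in a disjunct of $q$. By maximality, $p\equiv_\Sigma p'$. Copying the constant of $D^\top$ shows that $p$ and $p'$ equate the same answer variables, so $\tilde p\equiv_\Sigma\tilde p'$. By Lemma 8.4, $p$ is not discarded. By Lemma 8.3, the answer is in $q^\dagger(D^\dagger)$. The FPRAS now follows from Theorem 3.2. ∎

## 9. Beyond Local Dependencies

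Locality bounds the width of bodies and requires a guard for the frontier. We show that both conditions matter, already for Boolean CQs, for which counting is evaluation.

Let $D_2$ be the database on $\{0,1\}$ with the facts $\mathsf{Zero}(0)$ and $\mathsf{One}(1)$ and the graph $\mathsf{Nand}$ of the NAND function. For a NAND circuit $C$, let $\varphi_C$ be the Boolean CQ with one $\mathsf{Nand}$-atom per gate and a $\mathsf{One}$-atom on the output. It holds in $D_2$ if and only if $C$ is satisfiable.

**Proposition 9.1.** *For every language $L$ in NP ∩ coNP, there is a recursively enumerable class $\mathbb Q$ of CQSs over a fixed schema such that $L$ reduces in polynomial time to AnswerCount($\mathbb Q$). The constraints are frontier-guarded TGDs with one head atom and no existential variables, the queries are Boolean CQs, and all counting widths are 1.*

*Proof.* From a word $w$, compute circuits $C$ and $C'$ such that $C$ is satisfiable exactly if $w\in L$, and $C'$ exactly if $w\notin L$. Let $\delta$ be $D_2$ viewed as a Boolean CQ. With all conjuncts variable-disjoint, put $q_w=\varphi_C\wedge\delta$, and let $\Sigma_w$ consist of

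$$\varphi_C\wedge\varphi_{C'}\wedge\mathsf{Zero}(z)\to\mathsf{Bad}(z)$$

and the three TGDs that derive $\mathsf{Zero}(z)$, $\mathsf{One}(z)$ and $\mathsf{Nand}(z,z,z)$ from $\mathsf{Bad}(z)$. The database $D_2$ satisfies $\Sigma_w$, and it satisfies $q_w$ if and only if $w\in L$.

If $w\in L$, then $\varphi_C$ maps to $\delta$, so $q_w$ is equivalent to $\delta$. If $w\notin L$, then $\varphi_{C'}$ maps to $\delta$, so $q_w\equiv_{\Sigma_w}\exists z\,\mathsf{Bad}(z)$. Both CQs have free-connex width 1 and treewidth at most 1. ∎

These classes are in FPT, since the applicable case can be determined from the CQS by brute force. Theorem 5.12 in the arXiv version of [BDF+20] states, assuming FPT ≠ W[1], that FPT and polynomial time evaluation coincide for constraints of this kind. By Proposition 9.1, that coincidence would imply P = NP ∩ coNP. This does not affect the characterization of FPT given there, or Theorem 2.2.

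**Proposition 9.2.** *There is a fixed finite set $\Sigma$ of EGDs and TGDs, all but one of the TGDs being guarded, under which evaluation is NP-hard for Boolean CQs of counting width 1.*

*Proof.* Using guarded TGDs and EGDs, state that all constants belong to a unary relation $U$, that $\mathsf{Zero}$ and $\mathsf{One}$ are singletons, and that $\mathsf{Nand}$ is functional. Take a finite set of identities that axiomatize Boolean algebras in terms of NAND, 0 and 1, and write each as an EGD. Finally, add

$$U(x)\wedge U(y)\to\exists z\,\mathsf{Nand}(x,y,z).$$

The models are the finite Boolean algebras, including the trivial one. If $C$ is satisfiable, then $\varphi_C$ holds in all of them and is equivalent to $\exists z\,\mathsf{Zero}(z)$. Otherwise, the output of $C$ is identically 0 in every Boolean algebra, and $\varphi_C\equiv_\Sigma\exists z\,(\mathsf{Zero}(z)\wedge\mathsf{One}(z))$. Evaluating $\varphi_C$ on the two-element algebra decides satisfiability. ∎

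## 10. Conclusions

Under local dependencies, a CQ that is equivalent to one of bounded free-connex width can be counted in polynomial time, without knowledge of that query or of the dependencies. For recursively enumerable classes with guarded TGDs of bounded arity, this accounts for all fixed-parameter tractable classes of CQs, unless FPT = W[1]. For guarded TGDs, equivalence to a UCQ of bounded treewidth gives an FPRAS.

Several questions remain open. We have given no matching lower bound in the presence of FDs. We also do not know whether Theorem 4.4 extends to FDs, or from treewidth to generalized hypertree width. Its proof uses separators that consist of boundedly many variables fixed by a fold, and such separators need not exist in these settings. Finally, for which classes of UCQs can the factor $2^m$ in exact counting be avoided?
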